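# The exact signal threshold of kernel-based variable selection with correlated predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thresholding the gradient norms of a kernel ridge fit selects variables at a cost linear in the dimension $p$, and is meant to find variables that matter only jointly. With a rotation-invariant kernel, such a method scores each variable through the Gram matrix of the sample, the response, and that variable alone. This article determines what scores of this form can achieve, whatever the kernel, loss, tuning or threshold. Consider a linear model with a Gaussian design, covariance eigenvalues in $[1,\kappa]$, coefficient norm at most one, and nonzero coefficients of size at least $\theta$, where $\theta\le 1/\sqrt2$. If $p=n^\gamma$ and $q-1<1/(\gamma-1)<q$, then uniform sparsistency is possible if and only if
$$\theta^2>\frac{2}{1+T_q\big(\frac{\kappa+1}{\kappa-1}\big)^2},$$
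where $T_q$ is the Chebyshev polynomial of degree $q$. The lower bound needs only two active variables and no noise. For screening in $R$ adaptive rounds with sparse covariance, the critical coefficient is exactly $1/T_{qR}(\frac{\kappa+1}{\kappa-1})$. It follows that the range $p=o(n)$ obtained by He, Wang and Lv for the linear kernel is optimal up to a logarithm for polynomially small signals, and that the published screening guarantee for the minimum-norm least squares estimator fails as stated.

## 1 Introduction

A selection method for high-dimensional data should be cheap, and it should detect variables whose effect appears only in combination with others. Marginal screening [5] has the first property but lacks the second. Under a correlated design, an active variable can be uncorrelated with the response [6, 14].

He, Wang and Lv [9] proposed a way to have both. They fit a kernel ridge regression, compute the empirical norm of each partial derivative of the fit, and threshold these norms. Their general sparsistency theorem involves $p$ through $\log p$ and through norms of the regression function whose growth is left unspecified. For the linear kernel they make the dependence explicit, and reach $p=o(n)$ (their Corollary 1). Their Remark 4 suggests that exponentially large $p$ is within reach through the theory of the high-dimensional ordinary least squares projection (HOLP) [15]. The gap between these two ranges is our subject.

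More recently, Zhu et al. [16, 17] showed that kernel gradients can identify relevant variables or directions before the fit predicts well. These are sufficient conditions for particular estimators under isotropic designs. El Karoui [4] showed that kernel matrices are nearly linear in high dimension. This suggests a limit for kernel ridge regression, but not for other uses of the kernel. We know of no published lower bound for selection that covers all rotation-invariant kernels, losses and tuning rules.

The closest work in technique is that of Kong and Valiant [11]. They estimate the explained variance when $n\ll p$ by combining unbiased moment estimators with polynomial approximation. They show that error $\varepsilon$ takes a sample size of the form $p^{1-1/\Theta(\log(1/\varepsilon))}$. Lu [12] gives matching rates for a linear functional when $p$ is proportional to $n$. Our upper bounds use the moment estimators of [11]. Our lower bounds are of a different kind: they hold in sparse models that are easy for unrestricted procedures, and they give exact constants.

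We show that the minimal signal strength is a staircase in $\log p/\log n$, with steps at $p=n^{1+1/q}$. The main tool is an explicit Gaussian approximation to the law of a few correlated columns given the Gram matrix. It shows that these columns and the Gram matrix reveal their covariances only through the first $q$ powers of the covariance matrix. We also give a selector that attains every step, whereas the linear and Gaussian kernel versions of [9] never improve on the first.

Section 2 defines the class of methods and the selector, and Section 3 gives the matching bounds. Section 4 treats specific kernels and HOLP, Section 5 treats iterated screening, and Section 6 concludes. All proofs are in the Appendix.

## 2 Gram-based selection

### 2.1 Scores from rotation-invariant kernels

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(x,y)$ with
$$y=x^T\beta+\epsilon,\qquad x\sim N(0,\Sigma),\qquad \epsilon\sim N(0,\sigma^2),$$
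where $\epsilon$ is independent of $x$ and $\sigma\ge0$ is fixed. The $l$th gradient function is the constant $\beta_l$, so the active set is $\mathcal A^*=\{l:\beta_l\ne0\}$. For $\kappa>1$, let $\mathcal P(\kappa,\theta)$ be the class of models with
$$I\preceq\Sigma\preceq\kappa I,\qquad 0<\|\beta\|\le1,\qquad \min_{l\in\mathcal A^*}|\beta_l|\ge\theta .$$
We take $\theta\le1/\sqrt2$, since otherwise only one variable can be active.

Write $X$ for the $n\times p$ design, $X_l$ for its $l$th column, $\mathbf y$ for the response vector, and $G=XX^T$. Scores $\psi_1,\dots,\psi_p$ are called **Gram-based** if each $\psi_l$ is a measurable function of $(G,\mathbf y,X_l)$. The function may depend on $l$ and on independent randomness.

Suppose that $K(x,u)=k(x^Tu,\|x\|^2,\|u\|^2)$, as for the linear, polynomial and Gaussian kernels, and let $k_1,k_2$ be the partial derivatives of $k$ in its first two arguments. The gradient of $\widehat f=\sum_j\widehat\alpha_jK(\cdot,x_j)$ satisfies
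$$\widehat g_l(x_i)=\sum_j\widehat\alpha_j\big\{k_1(G_{ij},G_{ii},G_{jj})\,x_{jl}+2k_2(G_{ij},G_{ii},G_{jj})\,x_{il}\big\}.$$
Hence the score $\|\widehat g_l\|_n^2=n^{-1}\sum_i\widehat g_l(x_i)^2$ of [9] is Gram-based whenever $k$ and $\widehat\alpha$ are computed from $(G,\mathbf y)$. This allows any loss, random sketching, the median bandwidth and cross-validation. All marginal scores are Gram-based. So are scores that refit without variable $l$, because the refit uses $G-X_lX_l^T$.

The selected set is $\widehat{\mathcal A}=\{l:\psi_l>v\}$, where $v$ may depend on all the data. Exact recovery requires the event
$$\mathcal C=\Big\{\min_{l\in\mathcal A^*}\psi_l>\max_{l\notin\mathcal A^*}\psi_l\Big\}.$$

### 2.2 A Chebyshev selector

For an integer $q\ge1$, define
$$t_q=T_q\Big(\frac{\kappa+1}{\kappa-1}\Big),\qquad \theta_q=\sqrt{\frac2{1+t_q^2}},\qquad F_q(z)=1-\frac1{t_q}T_q\Big(\frac{\kappa+1-2z}{\kappa-1}\Big)=\sum_{j=1}^qa_jz^j .$$
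Then $|1-F_q|\le1/t_q$ on $[1,\kappa]$. Let $G_+$ be the strictly upper triangular part of $G$, and put $M_j=\binom nj^{-1}G_+^{\,j-1}$. As in [11], $X^TM_jX$ and $X^TM_j\mathbf y$ are unbiased for $\Sigma^j$ and $\Sigma^j\beta$.

**Algorithm 1.**

- *Step 1.* Set $M=\sum_{j\le q}a_jM_j$, $\widehat\alpha=M\mathbf y$ and $\widehat f(x)=\sum_i\widehat\alpha_ix_i^Tx$.
- *Step 2.* Compute the gradients $\widehat g_l=X_l^T\widehat\alpha$ and the scores $\psi_l=|\widehat g_l|-\frac\theta2X_l^TMX_l$.
- *Step 3.* Fit least squares on the $\lfloor\theta^{-2}\rfloor$ variables with the highest scores, and count the coefficients above $\theta/2$ in absolute value. Choose $v$ to keep that many of the highest scores.

**Remark 1:** The scores are Gram-based. For fixed $q$ the cost is $O(n^3+n^2p)$, as in [9]. The diagonal correction in Step 2 is what yields the exact constant.

## 3 Limits of sparsistency

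Throughout, $\kappa$ is fixed and $n\to\infty$. We use two assumptions on a fixed integer $q\geq1$.

**Assumption 1:** $n^{q+1}=o(p^q)$.

**Assumption 2:** $p\ge n$ and $p^{q-1}(\log p)^{2q}=o(n^q)$.

Assumption 1 hides the $(q+1)$st power of $\Sigma$, and Assumption 2 makes the first $q$ powers estimable. Both hold if $p=n^\gamma$ and $q-1<1/(\gamma-1)<q$.

**Theorem 1.** *There is a constant $C=C(\kappa)$ with the following property. If $q+2\le n\le p$ and $\theta\le\theta_q$, then all Gram-based scores satisfy*
$$\inf_{\mathcal P(\kappa,\theta)}P(\mathcal C)\le\frac12+C\Big\{\frac{qn}p+\sqrt n\Big(\frac{Cn}p\Big)^{q/2}+e^{-n/2}\Big\}.$$
*Under Assumption 1 the right side tends to $1/2$.*

The proof uses two models with the same $\Sigma$ and two active variables each. It applies to any noise independent of $x$, including none.

**Theorem 2.** *Suppose Assumption 2 holds and $\theta>\theta_q$. Then Algorithm 1 satisfies*
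$$\inf_{\mathcal P(\kappa,\theta)}P(\widehat{\mathcal A}=\mathcal A^*)\to1 .$$

Thus $\theta_q$ is the exact critical signal. For $\kappa=3$ and $p=n^\gamma$, the first steps are as follows.

| $\gamma$ | $(2,\infty)$ | $(3/2,2)$ | $(4/3,3/2)$ | $(5/4,4/3)$ |
|---|---|---|---|---|
| $t_q$ | 2 | 7 | 26 | 97 |
| $\theta_q$ | 0.632 | 0.200 | 0.054 | 0.015 |

The obstacle belongs to the class of methods. For every fixed $\theta$, thresholded best subset regression is sparsistent on $\mathcal P(\kappa,\theta)$ once $\log p=o(n)$.

The theory in [9] allows signals that tend to zero. Theorem 1 limits the dimensions in which this is possible.

**Corollary 1.** *No Gram-based method is uniformly sparsistent on $\mathcal P(\kappa,\theta)$ in either of the following cases, where $\varepsilon,\xi>0$ are fixed:*

1. *$\theta\to0$ and $p\ge n^{1+\varepsilon}$;*
2. *$\theta\le n^{-\xi}$ and $p/(n\log n)\to\infty$.*

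For polynomially small signals, the range $p=o(n)$ of [9, Corollary 1] can therefore be extended by at most a logarithmic factor. This holds for every rotation-invariant kernel.

**Remark 2:** There is no conflict with [9, Theorem 2], whose constants grow with $p$. For the kernel $x^Tu/p$, the function $x^T\beta$ has norm $\sqrt p\,\|\beta\|$. Requiring compact support does not help either. Conditioning on $\|x\|^2\le2\kappa p$ preserves the regression function and changes the law of the sample by at most $ne^{-cp}$ in total variation.

## 4 Theoretical examples

### 4.1 Linear and Gaussian kernels

Algorithm 1 improves as $p$ falls from $n^2$ toward $n$. Kernel ridge regression does not.

**Corollary 2.** *Let $p\ge n^{1+\varepsilon}$ and fix $\theta<\min(\theta_1,1/\sqrt2)$. Let $\psi_l=\|\widehat g_l\|_n^2$ come from kernel ridge regression with any $\lambda_n\ge0$, using either the linear kernel or the Gaussian kernel with the median bandwidth. Then $P(\mathcal C)\to0$ for a model in $\mathcal P(\kappa,\theta)$.*

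For example, take $\kappa=3$ and $p=n^{1.4}$. These methods can fail at $\theta=0.63$, Algorithm 1 succeeds at $\theta=0.055$, and every Gram-based method can fail at $\theta=0.054$.

### 4.2 Unit variances and HOLP

The obstruction persists when all variances equal one and only sure screening is required.

**Corollary 3.** *Let $p\ge n^{1+\varepsilon}$ and $s=o(p)$. For any Gram-based scores there are models in which the $s$ highest scores cover $\mathcal A^*$ with probability tending to zero. In these models $\Sigma$ is a correlation matrix with condition number at most 3, and the number and values of the nonzero coefficients do not depend on $n$.*

The HOLP estimate $\widehat\beta_l=X_l^TG^{-1}\mathbf y$ is Gram-based, and these models satisfy conditions A1–A3 of [15]. So Theorem 2 of [15] does not hold as stated, and the exponential range in [9, Remark 4] does not extend to correlated designs.

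The failure of HOLP can also be checked directly. Let the first two variables have correlation $-1/4$, let the others be independent, and take $\beta=(4,1,0,\dots,0)^T$. Then $(\Sigma\beta)_2=0$, and (5) below gives $(p/n)\widehat\beta_2=O_P(n^{-1/2}+\sqrt{n/p})$. Theorem 1 of [15] asserts that $(p/n)|\widehat\beta_2|\ge(\log n)^{-1/4}$ with probability tending to one.

## 5 An extension: iterated screening

A natural remedy is to retain some variables and screen again, as in iterative sure independence screening [5]. An **$R$-round rule** with sizes $s_1,\dots,s_R$ starts from $\mathcal A_0=\emptyset$. In round $r$, each remaining variable $l$ receives a score. The score may depend on $(G,\mathbf y,X_l)$, on the earlier selections, and on all columns in $\mathcal A_{r-1}$. The $s_r$ best variables are added to form $\mathcal A_r$, with ties broken by index. Put $s=\sum_rs_r$.

Let $\mathcal Q$ be the class with $I\preceq\Sigma\preceq\kappa I$ and $\|\beta\|\le1$, in which $\beta$ and every row of $\Sigma$ have at most $k_0$ nonzero entries. The aim is to retain $\mathcal A^*_\theta=\{l:|\beta_l|\ge\theta\}$.

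**Theorem 3.** *Fix $q$, $R$, $\theta$ and $k_0\ge qR+2$.*

1. *If Assumption 2 holds and $\theta>1/t_{qR}$, then some $R$-round rule with bounded $s$ satisfies $\inf_{\mathcal Q}P(\mathcal A^*_\theta\subset\mathcal A_R)\to1$.*
2. *If Assumption 1 holds and $\theta\le1/t_{qR}$, then every $R$-round rule with $s=o(p/n^{1+1/q})$ satisfies $\inf_{\mathcal Q}P(\mathcal A^*_\theta\subset\mathcal A_R)\to0$. For $R=1$ it suffices that $s=o(p)$.*

Each round is therefore worth exactly $q$ degrees of the Chebyshev polynomial. Part 2 also applies to any refit or interaction selection performed on the retained variables.

## 6 Summary

This article finds the minimal signal strength for selection through a Gram matrix, and the exact gain from iterating. Unless $p=n^{1+o(1)}$, that signal stays bounded away from zero, even for a noiseless linear model.

The bounds are worst-case and use Gaussian designs. They do not cover kernels that are not rotation invariant, or data-driven rescaling of all coordinates as in [16]. The logarithmic windows around $p=n^{1+1/q}$ are left open.

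## Appendix: technical proofs

Matrix norms without a subscript are operator norms. We use four standard facts.

- **(F1)** [2] For an $a\times b$ standard Gaussian matrix with $a\le b$, each of the singular value bounds $s_{\max}\le\sqrt b+\sqrt a+t$ and $s_{\min}\ge\sqrt b-\sqrt a-t$ fails with probability at most $e^{-t^2/2}$.
- **(F2)** [13, §3.2] Let $W$ be a sum of $m\ge n$ outer products of independent $N(0,I_n)$ vectors. Its density is proportional to $(\det W)^{(m-n-1)/2}e^{-\operatorname{tr}W/2}$. For fixed $w\neq0$, $\|w\|^2/w^TW^{-1}w\sim\chi^2_{m-n+1}$.
- **(F3)** [8] If $\widetilde\pi$ is Gaussian with covariance at most $\Lambda I$, and $\sqrt{\pi/\widetilde\pi}$ is $C^1$ with compact support, then $\mathrm{KL}(\pi\|\widetilde\pi)\le\frac\Lambda2E_\pi\|\nabla\log(\pi/\widetilde\pi)\|^2$.
- **(F4)** [10, Ch. 5] A polynomial $Y$ of degree at most $2q$ in Gaussian variables satisfies $\|Y\|_{L^r}\le(r-1)^q\|Y\|_{L^2}$ for $r\ge2$.

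The first lemma is the main tool. When $S=I$, its Gaussian approximation is of the type studied by Diaconis and Freedman [3]. A different sequence of polynomial transitions for Wishart matrices appears in [1].

**Lemma 1.** *Let $U$ be an $n\times d$ matrix with independent $N(0,S)$ rows, where $0\prec S\preceq\kappa I$ and $d\le n$. Let $W$ be as in (F2) and independent of $U$, and set $G=UU^T+W$. Suppose $B,B'\in\mathbb R^{d\times k}$ satisfy*
$$B^TS^jB=B'^TS^jB',\qquad j=1,\dots,q.\tag{1}$$
*Then, with $C=C(\kappa)$,*
$$\mathrm{TV}\big((G,UB),(G,UB')\big)\le C\Big\{\frac{dn}m+\sqrt{kn}\Big(\frac{Cn}m\Big)^{q/2}+e^{-n/2}\Big\}.$$

**Proof.** Put $\delta=\sqrt{n/m}$ and $\nu=m-n-1$. We may assume that $\delta$ is below a small constant depending on $\kappa$, since otherwise the bound is trivial. In particular $\nu\ge m/2$ is large and $10\kappa\delta\le1/2$.

By (F1), with probability at least $1-3e^{-n/2}$ we have $\|W-mI\|\le4\delta m+4n$ and $\|U\|^2\le9\kappa n$. So the event $\mathcal E=\{\|G-mI\|\le5\delta m\}$ has at least that probability.

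*Step 1: a Gaussian candidate for the conditional law.* Substitute $W=G-UU^T$ in the joint density of $(U,W)$. The density of $U$ given $G$ is
$$\pi_G(U)\propto\exp\{-\tfrac12\operatorname{tr}U(S^{-1}-I)U^T\}\,\det(I-U^TG^{-1}U)^{\nu/2}$$
on the set $\{U^TG^{-1}U\prec I\}$. On $\mathcal E$, we compare it with
$$\widetilde\pi_G(U)\propto\exp\{-\tfrac12\operatorname{tr}U(S^{-1}-I)U^T-\tfrac12\operatorname{tr}G^{-1}U(\nu I+nS)U^T\}.$$
Write $G=O\operatorname{diag}(g_i)O^T$ and
$$h_i(z)=1-(1-\nu/g_i)z+(n/g_i)z^2 .$$
On $\mathcal E$ we have $|1-\nu/g_i|\le7\delta$ and $n/g_i\le2\delta^2$. Hence $|h_i-1|\le1/2$ on $[0,\kappa]$. Under $\widetilde\pi_G$, the rows of $O^TU$ are therefore independent centered Gaussians with covariances
$$C_i=S\,h_i(S)^{-1},\qquad \tfrac23S\preceq C_i\preceq2S.\tag{2}$$

*Step 2: the approximation error.* The Woodbury identity gives $(I-U^TG^{-1}U)^{-1}=I+U^TW^{-1}U$. Differentiating with $G$ fixed,
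$$\nabla_U\log\frac{\pi_G}{\widetilde\pi_G}=-\nu G^{-1}U(I-U^TG^{-1}U)^{-1}+G^{-1}U(\nu I+nS)=-G^{-1}UD,$$
where $D=\nu U^TW^{-1}U-nS$.

We bound $D$ under the true joint law. By (F2), for a fixed vector $a$,
$$a^TDa\ \sim\ (a^TSa)\,\big(\nu\chi_n^2/\chi_{\nu+2}^2-n\big)$$
with independent chi-squares. The last factor equals
$$(\chi^2_n-n)\frac{\nu}{\chi^2_{\nu+2}}+n\Big(\frac{\nu}{\chi^2_{\nu+2}}-1\Big),$$
whose $L^4$ norm is at most $C(\sqrt n+n/\sqrt\nu)\le C\sqrt n$. By polarization, every entry of $D$ has $L^4$ norm at most $C\sqrt n$. Thus $(E\|D\|_F^4)^{1/2}\le Cd^2n$.

Also $(E\|U\|^4)^{1/2}\le Cn$ by (F1), and $\|G^{-1}\|\le2/m$ on $\mathcal E$. Since $\nu>4$, fact (F3) applies with $\Lambda=2\kappa$. It gives
$$E\big[1_{\mathcal E}\mathrm{KL}(\pi_G\|\widetilde\pi_G)\big]\le Cm^{-2}E\big[\|U\|^2\|D\|_F^2\big]\le Cd^2n^2/m^2 .$$
By the inequalities of Pinsker and Jensen,
$$E\big[1_{\mathcal E}\mathrm{TV}(\pi_G,\widetilde\pi_G)\big]\le Cdn/m.\tag{3}$$

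*Step 3: matching powers.* On the complex disc $|z|\le1/(10\delta)$ we have $|h_i-1|\le3/4$. Cauchy's estimate gives $1/h_i(z)=\sum_{j\ge0}c_{ij}z^j$ with $|c_{ij}|\le4(10\delta)^j$. With $\eta=8(10\kappa\delta)^q$, it follows that
$$-\eta S\preceq C_i-\sum_{j=0}^{q-1}c_{ij}S^{j+1}\preceq\eta S .$$
Let $\Gamma_i=B^TC_iB$ and $\Gamma_i'=B'^TC_iB'$. By (1) the polynomial parts cancel, so $\Gamma_i'-\Gamma_i$ lies between $\pm2\eta B^TSB$. By (2) it lies between $\pm3\eta\Gamma_i$.

We may assume $3\eta\le1/2$, since otherwise the lemma is trivial. Then $\Gamma_i$ and $\Gamma_i'$ have the same range. As $z-\log(1+z)\le z^2$ for $|z|\le1/2$,
$$\mathrm{KL}\big(N(0,\Gamma_i')\,\|\,N(0,\Gamma_i)\big)\le\tfrac92k\eta^2 .$$
Sum over the $n$ independent rows. Under $\widetilde\pi_G$, the laws of $UB$ and $UB'$ are then within $\frac32\sqrt{kn}\,\eta$ in total variation. Adding $P(\mathcal E^c)$ and twice the bound (3) completes the proof. ∎

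The next lemma is the classical construction showing that the Chebyshev bound for Krylov methods is sharp; see Greenbaum [7].

**Lemma 2.** *For every $q\ge1$ there are a diagonal matrix $Z$ of order $q+1$, with distinct entries in $[1,\kappa]$, and unit vectors $u,v$ with no zero entries, such that*
$$u^Tv=1/t_q,\qquad u^TZ^jv=0\quad(1\le j\le q).$$

**Proof.** For $0\le i\le q$ let
$$z_i=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{i\pi}q,\qquad \ell_i=\prod_{j\ne i}\frac{z_j}{z_j-z_i}.$$
The sign of $\ell_i$ is $(-1)^i$. Lagrange interpolation gives $\sum_i\ell_ih(z_i)=h(0)$ for every polynomial $h$ of degree at most $q$. The polynomial $h=1-F_q$ has $h(0)=1$ and $h(z_i)=(-1)^i/t_q$, so $\sum_i|\ell_i|=t_q$. Take $Z=\operatorname{diag}(z_i)$, $u_i=\sqrt{|\ell_i|/t_q}$ and $v_i=(-1)^iu_i$. Then $u^TZ^jv=t_q^{-1}\sum_i\ell_iz_i^j$, which has the required values. ∎

**Proof of Theorem 1.** We may assume $p\ge2n$. As $\kappa$ decreases to 1, $\theta_q$ decreases continuously to 0. By using a smaller $\kappa$ in the construction, we may therefore assume $\theta_q=\theta$.

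Take $Z,u,v$ from Lemma 2 and write $t=t_q$. On $\mathbb R^{q+1}\oplus\mathbb R$, define
$$S=Z\oplus1,\qquad e_1=\frac{(u,1)}{\sqrt2},\qquad e_2=\frac{(-u,1)}{\sqrt2},\qquad e_3=\frac{(tv-u,0)}{\sqrt{t^2-1}},\qquad \beta^\pm=\frac{(\pm tv,1)}{\sqrt{1+t^2}} .$$
The vectors $e_1,e_2,e_3$ are orthonormal. Complete them to an orthonormal basis and use it as the coordinate basis. Then
$$\beta^+=\theta e_1+\sqrt{1-\theta^2}\,e_3,\qquad \beta^-=\theta e_2-\sqrt{1-\theta^2}\,e_3 .$$
Let $\Sigma=S\oplus I_{p-q-2}$ and pad $\beta^\pm$ with zeros. Both models lie in $\mathcal P(\kappa,\theta)$, because $\theta\le1/\sqrt2$.

For $1\le j\le q$ and either sign, Lemma 2 gives
$$e_1^TS^j\beta^\pm=e_2^TS^j\beta^\pm=\{2(1+t^2)\}^{-1/2}.\tag{4}$$
Moreover, $(\beta^\pm)^TS^j\beta^\pm$ does not depend on the sign. So the two matrices $[e_1,e_2,\beta^\pm]$ satisfy (1). Apply Lemma 1 with $d=q+2$, $k=3$ and $m=p-q-2\ge p/2$. It bounds the distance between the two laws of $(G,X_1,X_2,X\beta)$. Adding independent noise to the last vector cannot increase this distance.

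The event $\mathcal C$ implies $\psi_1>\psi_2$ under $\beta^+$, and $\psi_2>\psi_1$ under $\beta^-$. These two events are disjoint and are determined by $(G,X_1,X_2,\mathbf y)$ and independent randomness. Hence $P_+(\mathcal C)+P_-(\mathcal C)\le1+\mathrm{TV}$, which proves the theorem. ∎

**Lemma 3.** *Under Assumption 2, uniformly over $\Sigma\preceq\kappa I$ and $\|\beta\|\le1$,*
$$\eta_n:=\max_{j\le q}\max_{l,l'}\Big\{|X_l^TM_jX_{l'}-(\Sigma^j)_{ll'}|+|X_l^TM_j\mathbf y-(\Sigma^j\beta)_l|\Big\}\to0\quad\text{in probability}.$$

**Proof.** The variance bound is of the kind proved in [11]; we include the argument. Let $w_i=(x_i,\epsilon_i)$, with covariance $\Gamma$, and let $\Pi$ project onto the first $p$ coordinates. Each statistic has the form
$$\binom nj^{-1}\sum_{i_1<\dots<i_j}e_l^T(w_{i_1}w_{i_1}^T)\Pi(w_{i_2}w_{i_2}^T)\Pi\cdots(w_{i_j}w_{i_j}^T)b,$$
with $b=e_{l'}$ or $b=(\beta,1)$. Expand $w_iw_i^T=\Gamma+\Delta_i$. The term with no $\Delta$ is the stated mean. For fixed vectors $a$ and $c$, Gaussian fourth moments give
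$$E(a^T\Delta_ic)^2\le2\|\Gamma\|^2\|a\|^2\|c\|^2,\qquad\text{and hence}\qquad E\|\Delta_ic\|^2\le Cp\|c\|^2 .$$

Fix $h\ge1$ positions that carry a $\Delta$, and sum out the other indices. This leaves a sum over increasing $h$-tuples with weights at most $Cn^{-h}$. Distinct tuples give uncorrelated terms. Each term has second moment at most $Cp^{h-1}$, by applying the two bounds successively. So the variance of the statistic is at most
$$C\sum_{h\le j}p^{h-1}/n^h\le Cp^{q-1}/n^q .$$
There are $O(p^2)$ statistics, each a Gaussian polynomial of degree at most $2q$. Fact (F4) with $r=\log p$ gives $E\eta_n\le C(\log p)^q(p^{q-1}/n^q)^{1/2}\to0$. ∎

**Proof of Theorem 2.** Let $F=F_q(\Sigma)$, so that $\|I-F\|\le1/t_q$. By Lemma 3, the scores differ uniformly by $o_P(1)$ from
$$\bar\psi_l=|(F\beta)_l|-\tfrac\theta2F_{ll}.$$
Take $l\in\mathcal A^*$ and $l'\notin\mathcal A^*$. Changing signs of coordinates preserves the scores, so assume $\beta_l\ge\theta$ and $(F\beta)_{l'}\ge0$. Put $b=\beta-\frac\theta2(e_l+e_{l'})$. Then
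$$(e_l-e_{l'})^Tb=\beta_l,\qquad \|b\|^2=\|\beta\|^2-\theta\beta_l+\theta^2/2\le1-\theta^2/2 .$$
Since $F$ is symmetric,
$$\bar\psi_l-\bar\psi_{l'}\ge(e_l-e_{l'})^TFb\ge\theta-\frac{\sqrt{2-\theta^2}}{t_q}.$$
The right side is positive exactly when $\theta>\theta_q$. Thus $P(\mathcal C)\to1$ uniformly.

On $\mathcal C$, the set $J$ fitted in Step 3 contains $\mathcal A^*$, because $|\mathcal A^*|\le\theta^{-2}$. The size of $J$ is bounded and $\Sigma_{JJ}\succeq I$. By Lemma 3 with $j=1$, the fitted coefficients equal $\Sigma_{JJ}^{-1}(\Sigma\beta)_J+o_P(1)=\beta_J+o_P(1)$. So Step 3 keeps exactly $|\mathcal A^*|$ variables with probability tending to one. ∎

**Proof of Corollary 1.** In case 1, apply Theorem 1 with a fixed $q>1/\varepsilon$. In case 2, write $t_q=\cosh(q\omega)$ with $\omega=\omega(\kappa)>0$, and take $q=\lfloor\xi\log n/\omega\rfloor$. Then $\theta_q\ge1/t_q\ge n^{-\xi}$, and all three error terms in Theorem 1 tend to zero. ∎

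**Proof of Corollary 2.** Use the construction of Theorem 1 with $q=1$, reducing $\kappa$ if needed so that $\theta<\theta_1\le1/\sqrt2$. Let $\beta=\beta^+-\tau e_1$ for a small fixed $\tau>0$. This model is in $\mathcal P(\kappa,\theta)$. By (4) and $S_{11}-S_{12}=u^TZu>0$,
$$0<(\Sigma\beta)_1<(\Sigma\beta)_2,$$
although variable 1 is active and variable 2 is not. It suffices to show that, for $l=1,2$, a common multiple of $\|\widehat g_l\|_n$ converges to $|(\Sigma\beta)_l|$.

By (F1), $\|G/p-I\|=O_P(\sqrt{n/p})$. For the linear kernel, $\widehat g_l=X_l^T(G+n\lambda_nI)^{-1}\mathbf y$, and so
$$\frac{p+n\lambda_n}n\,\widehat g_l=(\Sigma\beta)_l+O_P\big(n^{-1/2}+\sqrt{n/p}\big).\tag{5}$$

For the Gaussian kernel, Bernstein's inequality shows that all entries of $G/p-I$ are uniformly $O_P(\sqrt{\log n/p})$. The median bandwidth therefore satisfies $\sigma_n^2/p\to2$. Put $\rho_i=e^{-G_{ii}/2\sigma_n^2}$, $\rho=(\rho_1,\dots,\rho_n)^T$ and $\rho_0=e^{-p/2\sigma_n^2}$. Expand $K_{ij}=\rho_i\rho_je^{G_{ij}/\sigma_n^2}$ to first order off the diagonal, as in [4]. For some $c\in(0,1/2)$, this gives
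$$K=\rho\rho^T+(1-\rho_0^2)I+N,\qquad \|N\|+\max_i|\rho_i-\rho_0|=O_P(n^{-c}).$$
Let $\mu=1-\rho_0^2+n\lambda_n$ and $w=\mu\widehat\alpha$. Then $(I+\rho\rho^T/\mu+N/\mu)w=\mathbf y$. Since $\rho^T\mathbf y=O_P(n^{1-c})$, we obtain $\|w-\mathbf y\|=O_P(n^{1/2-c})$ and $\rho^Tw=O_P(n^{1-c})$.

With $\circ$ denoting the entrywise product, the vector of values $\mu\sigma_n^2\,\widehat g_l(x_i)$ is
$$K(X_l\circ w)-X_l\circ Kw .$$
As $\max_i|x_{il}|=O_P(\sqrt{\log n})$, this equals $\rho_0(X_l^T\mathbf y)\rho$ plus a vector of norm $o_P(n^{3/2})$. Hence $\mu\sigma_n^2\|\widehat g_l\|_n/(n\rho_0^2)\to|(\Sigma\beta)_l|$ in probability. ∎

**Lemma 4.** *Let $S$ be a fixed positive definite tridiagonal matrix of order $d=qR+1$, and let $S\beta^0$ be a multiple of $e_1$. Suppose Assumption 1 holds, and consider an $R$-round rule with $s$ as in part 2 of Theorem 3. Then there are models of the following form in which the rule fails. Up to a permutation, $\Sigma$ is a direct sum of copies of $S$ and an identity matrix, and $\beta$ equals $\beta^0$ on one copy and zero elsewhere. The last variable of that copy is retained with probability tending to zero.*

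**Proof.** First suppose $s=o(p/n^{1+1/q})$. Choose $m$ with $n^{1+1/q}=o(m)$ and $sm=o(p)$. Split the variables into:

- a signal chain $(0,1),\dots,(0,d)$, which carries $\beta^0$;
- $L=\lfloor(p-d)/(d+m)\rfloor$ cells, where cell $c$ has a chain $(c,1),\dots,(c,d)$ and $m$ extra variables;
- the leftover variables.

The chains are independent with covariance $S$, and all other variables are independent standard normals. Note that $s/L\to0$. Assign the indices $1,\dots,p$ uniformly at random. It suffices to bound the averaged probability, and the cells are now exchangeable.

Call a variable *outer* if it lies neither in the signal chain nor in cell 1. Define a *censored run* of the rule, which in round $r$ may select only outer variables and the variables $(0,i)$ with $i\le qr$. Let $H_r$ be the event that the true and censored runs agree through round $r$. We prove $P(H_r)\to1$ by induction. This suffices, since the censored run never selects $(0,d)$.

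Assume $P(H_{r-1})\to1$ and fix $i>qr$. Use the round-$r$ scores of the censored run. For $c=0,1$, let $E_c$ be the event that fewer than $s_r$ of the still unselected variables among $(2,i),\dots,(L,i)$ outrank $(c,i)$. Both events are given by the same function of
$$G,\quad\mathbf y,\quad\text{the outer columns},\quad X_{(0,1)},\dots,X_{(0,q(r-1))},\quad X_{(c,i)},$$
the indices of these variables, and the rule's randomness. The indices have the same joint law for $c=0,1$ and are independent of the columns.

Apply Lemma 1 with $U$ formed from chains 0 and 1, and $W$ formed from the extra variables of cell 1. Take
$$B_c=[\beta,e_{(0,1)},\dots,e_{(0,q(r-1))},e_{(c,i)}].$$
Since $S$ is tridiagonal, $S^j\beta^0$ is supported on the first $j$ coordinates, and $(S^j)_{ii'}=0$ when $|i-i'|>j$. So for $1\le j\le q$, the last column of $B_c$ is orthogonal to the others with respect to $(S\oplus S)^j$. Its own quadratic form is $(S^j)_{ii}$ for both values of $c$. Thus (1) holds. The outer columns and the noise are independent of $(U,W)$, so including them does not increase the distance. We conclude that $P(E_0)\le P(E_1)+o(1)$.

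On $H_{r-1}\cap E_1$, the true run ranks $(1,i)$ among the best $s_r$ unselected variables of $(1,i),\dots,(L,i)$. By exchangeability this has probability at most $s/L$. Hence $P(E_0)\to0$.

On $H_{r-1}$, the runs can differ in round $r$ in only two ways. The true run may select from cell 1, which has probability at most $s/L$. Or it may select some $(0,i)$ with $i>qr$, which implies the corresponding $E_0$. There are at most $d$ such $i$, so $P(H_r)\to1$.

Finally, suppose $R=1$ and $s=o(p)$. Use $L=\lfloor p/(2d)\rfloor-1$ cells with no extra variables, and form $W$ from the leftover variables, of which there are at least $p/2$. There are no earlier selections, so for $i=d$ the event $E_c$ involves only $G$, $\mathbf y$ and the columns $(c,d),(2,d),\dots,(L,d)$. The same comparison gives $P(E_0)\le s/L+o(1)$. Retaining $(0,d)$ implies $E_0$. ∎

**Proof of Corollary 3.** Fix $q>1/\varepsilon$. Let $S$ be tridiagonal of order $q+1$, with diagonal entries $1$ and off-diagonal entries $-1/4$. Its eigenvalues lie in $[1/2,3/2]$. The Neumann series shows that every entry of $\beta^0=S^{-1}e_1$ is positive. Apply Lemma 4 with $R=1$. ∎

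**Proof of Theorem 3.** For part 2, take $Z,u,v$ from Lemma 2 with degree $qR$. The vectors $Zv,\dots,Z^{qR+1}v$ are linearly independent. Orthonormalize them to obtain a basis $e_1,\dots,e_{qR+1}$. In this basis $Z$ is tridiagonal, $Zv$ is a multiple of $e_1$, and $e_{qR+1}=\pm u$. So the last coordinate of $v$ has absolute value $1/t_{qR}\ge\theta$. Apply Lemma 4 with $S=Z$ and $\beta^0=v$. The resulting models lie in $\mathcal Q$.

For part 1, use the score $\max_{j\le q}|X_l^TM_j\mathbf y|$ in round 1. In later rounds use $\max_{j\le q,\,l'\in\mathcal A_{r-1}}|X_l^TM_jX_{l'}|$. By Lemma 3, each score is within $\eta_n$ of its population version. Take $s_1=qk_0^{q+1}$ and $s_r=qk_0^q(s_1+\dots+s_{r-1})$. At most $s_r$ population scores are nonzero in round $r$, so every variable passed over has population score at most $2\eta_n$.

We claim that $|(\Sigma^j\beta)_l|\le C\eta_n$ for $l\notin\mathcal A_r$ and $1\le j\le qr$. For $j\le q$, this follows from round 1. For $j>q$, write
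$$(\Sigma^j\beta)_l=\sum_{l'}(\Sigma^q)_{ll'}(\Sigma^{j-q}\beta)_{l'} .$$
The sum has at most $k_0^q$ nonzero terms, and all factors are bounded. If $l'\in\mathcal A_{r-1}$, the first factor is at most $2\eta_n$ in absolute value. Otherwise the second factor is $O(\eta_n)$ by induction on $r$. This proves the claim.

Since $F_{qR}$ has no constant term, every $l\notin\mathcal A_R$ satisfies
$$|\beta_l|\le\|I-F_{qR}(\Sigma)\|+|(F_{qR}(\Sigma)\beta)_l|\le1/t_{qR}+C\eta_n .$$
By Lemma 3, the right side is below $\theta$ with probability tending to one, uniformly over $\mathcal Q$. ∎
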